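# THE BEST CONSTANT IN THE APPROXIMATION OF A FUNCTION IN $C^1[0,1]$ AND ITS DERIVATIVE BY A FEEDFORWARD NEURAL NETWORK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\sigma$ be any smooth non-polynomial activation function of at most polynomial growth. We prove that networks with $n$ neurons reproduce, on $[0,1]$ and with exponentially small error, all trigonometric sums with frequencies up to $(1-\varepsilon)2\pi n$. This gives a simultaneous Jackson estimate for a function in $C^1[0,1]$ and its derivative with asymptotic constant $1/4$, whereas the usual passage through polynomials gives $\pi/4$. The constant $1/4$ is best possible for this class of activation functions, and the growth condition cannot be omitted.

*AMS Mathematics Subject Classification:* 41A25, 41A28, 41A30, 41A44

*Key words and phrases:* Simultaneous approximation, best constant, Favard operator, feedforward neural network

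## 1. Introduction

For an activation function $\sigma:\mathbb R\to\mathbb R$, let $\mathcal N_n$ be the set of networks with $n$ neurons,

$$N(x)=\sum_{l=1}^n c_l\,\sigma(a_lx+b_l),\qquad a_l,b_l,c_l\in\mathbb R. \tag{1.1}$$

For continuous $\sigma$, the density problem is settled: networks are dense in $C[0,1]$ exactly when $\sigma$ is not a polynomial (see [14]). The complexity problem asks how small an error can be guaranteed for a given $n$.

Hahm and Hong [10, Theorem 3.3] considered $\sigma\in C^\infty(\mathbb R)$ having a point at which no derivative vanishes. For $f\in C^1[0,1]$ they obtained a network with $\|f^{(k)}-N^{(k)}\|\le c\,\omega(f^{(k)},n^{-1/2})$ for $k=0,1$. Better orders are known. Since $n$ neurons reproduce the polynomials of degree less than $n$ to any accuracy, Jackson's theorems carry over to networks; see Mhaskar [12], Pinkus [14], Xie and Cao [17] and Goebbels [8]. Goebbels also showed that the resulting orders are sharp for $\arctan$. Recently Li, Mao and Xu [11] and Fu and Wang [6] obtained optimal Sobolev orders with inner parameters chosen independently of the target.

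What remains open is the constant. For functions with Lipschitz constant $1$, the polynomial method gives the worst-case error $(\pi/4+o(1))/n$. Using a bounded sigmoid as a step function gives $\sup|\sigma|/n$, with no estimate for the derivative [8, (1.2)]. No method in which $a_l,b_l$ are fixed in advance can give less than $1/(2n)$.

We assume that $\sigma$ is smooth, non-polynomial and of at most polynomial growth. No bound on its derivatives is required. This includes all smooth sigmoids, the Gaussian, softplus, GELU, SiLU, and the cosine used in [10]. We show that a single $N\in\mathcal N_n$ satisfies

$$\|f^{(k)}-N^{(k)}\|\le\Big(C+\frac{1+o(1)}{4nt}\Big)\,\omega(f^{(k)},t)\qquad (k=0,1,\ t>0), \tag{1.2}$$

and that $1/4$ cannot be decreased for $\sigma=\arctan$. For functions with $r$ bounded derivatives we also obtain the best constant, which is $\pi^r$ times smaller than that of the polynomial method. Here "best" refers to the whole class of activation functions, since specially constructed ones can do better [9].

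We first approximate $f$ by a Favard sum, and then approximate that sum by a network, one narrow frequency band at a time. In a narrow band, a small shift of a neuron acts almost as a complex phase, so one real neuron can supply one complex Fourier coefficient. Two conditions per term are familiar from Gaussian quadrature and from the Padé-type sums with complex parameters of Chunaev and Danchenko [4]. We select the neurons by the theorem of Batson, Spielman and Srivastava [2], which was applied to sampling near the critical density in [13]. The proof is an existence proof and gives no bounds for the weights.

## 2. Preliminaries

We write $\|\cdot\|$ for the supremum norm on $[0,1]$ and $\|\cdot\|_\infty$ for that on $\mathbb R$. The modulus of continuity is

$$\omega(f,t)=\sup\{|f(x)-f(y)|:x,y\in[0,1],\ |x-y|\le t\}.$$

The Fourier transform is $\hat u(t)=\int u(x)e^{-itx}dx$. For a $2\pi$-periodic $Y$ we put $\hat Y(j)=\frac1{2\pi}\int_{-\pi}^{\pi}Y(x)e^{-ijx}dx$. The letter $C$ stands for absolute constants, and a subscript indicates dependence on a parameter.

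**Definition 2.1.** *A function $\sigma\in C^\infty(\mathbb R)$ is admissible if it is not a polynomial and $\sigma(x)=O((1+|x|)^m)$ for some integer $m\ge0$.*

In Sections 2 and 3, $\sigma$ is admissible with exponent $m$. The first two lemmas are known.

**Lemma 2.2.** *On a compact interval, every polynomial of degree less than $d$ is a limit of elements of $\mathcal N_d$ in every $C^r$ norm.*

Indeed, by the theorem of Corominas and Sunyer Balaguer (see [14]), there is a point $b$ at which no derivative of $\sigma$ vanishes. As $h\to0$, the sums $h^{-k}\sum_{j=0}^k(-1)^{k-j}\binom kj\sigma(jhx+b)$ tend to $\sigma^{(k)}(b)x^k$ with all derivatives.

**Lemma 2.3** ([2]; see [1] for complex vectors). *Let $0<\eta<1$, let $v_l\in\mathbb C^D$ be finitely many vectors, and suppose that $\Sigma=\sum v_lv_l^*$ is invertible. There are weights $s_l\ge0$, at most $\lceil(1+\eta)D\rceil$ of them nonzero, such that*

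$$\Sigma\preceq\sum s_lv_lv_l^*\preceq C\eta^{-2}\Sigma .$$

By a *random neuron of order $p$* we mean $X(x)=c\,\sigma^{(p)}(ax+b)$, where $(a,b,c)$ is a bounded real random vector with $a>0$. For complex $u\in C_c^\infty(\mathbb R)$ put

$$Q_X(u)=\mathbb E\Big|\int X(x)u(x)\,dx\Big|^2 .$$

The next lemma is the only place where the growth of $\sigma$ is used.

**Lemma 2.4.** *Let $p\ge m+2$ and $\lambda>0$. There are random neurons $X_L$ of order $p$ and a function $S$ such that*

$$0\le S(t)\le C(1+|t|/\lambda)\quad(t\in\mathbb R),\qquad S(t)\ge1\quad(\lambda/2\le|t|\le4\lambda),$$

*and $Q_{X_L}(u)\to\int|\hat u|^2S\,dt$ for every $u\in C_c^\infty(\mathbb R)$ as $L\to\infty$. For each $R$, the ratio $Q_{X_L}(u)/\|u\|_{H^2}^2$ is bounded uniformly over all large $L$ and all nonzero $u$ supported in $[-R,R]$.*

*Proof.* Let $\tau=\sigma^{(p)}$. Fix an even nonnegative $\varphi\in C_c^\infty(-1,1)$ with integral $1$, and put $\varphi_s(x)=s^{-1}\varphi(x/s)$. For a positive integer $L$ define

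$$A(b,s)=\frac{s^2}{2Ls}\int_{|y-b|\le Ls}|\tau*\varphi_s(y)|^2dy\qquad(b\in\mathbb R,\ s>0).$$

This function is not identically zero, since $\tau\not\equiv0$. Integration by parts gives $|\tau*\varphi_s(y)|\le C_{\sigma,p}\,s^{-p}(1+|y|+s)^m$. As $m\le p-1$,

$$A(b,s)\le C_{\sigma,p,L}\Big(\frac{1+|b|+s}{s}\Big)^{2p-2}. \tag{2.1}$$

We claim that there is a pair $(b,s)$ with $A(b,s)>0$ and

$$A(b',s')\le2A(b,s)\qquad\text{whenever } |b'-b|\le3Ls,\ s'>0. \tag{2.2}$$

We use a doubling argument of the kind in [15]. If there were no such pair, we could find a sequence with $A(b_k,s_k)\ge2^kA(b_0,s_0)>0$ and $|b_{k+1}-b_k|\le3Ls_k$. By (2.1),

$$s_k=O\big(2^{-k/(2p-2)}(1+|b_k|)\big).$$

Hence $1+|b_k|$ is bounded by a convergent infinite product, and $s_k\to0$. Since $\tau$ is locally bounded, $A(b_k,s_k)=O(s_k^2)\to0$. This contradiction proves the claim.

Put $T(x)=sA(b,s)^{-1/2}\tau(b+sx)$. The mean of $|T*\varphi|^2$ over $[-L,L]$ is $1$. By (2.2), the mean of $|T*\varphi_h|^2$ over any interval of length $2Lh$ with centre in $[-3L,3L]$ is at most $2h^{-2}$. Covering $[-3L,3L]$ by $\lceil3/h\rceil$ such intervals gives

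$$\frac1L\int_{-3L}^{3L}|T*\varphi_h|^2\le C(h^{-2}+h^{-1})\qquad(h>0). \tag{2.3}$$

As in [3], we use the telescoping identity

$$u=\varphi*\varphi*u+\sum_{h=1/2,\,1/4,\dots}(\varphi_h+\varphi_{2h})*(\varphi_h-\varphi_{2h})*u .$$

Since $\varphi$ is even, $\|(\varphi_h-\varphi_{2h})*u\|_1\le Ch^2\|u''\|_1$. If $u$ is supported in $[-R,R]$ and $L\ge2R+4$, then (2.3) and Young's inequality give

$$\frac1L\int_{|y|\le5L/2}|T*u(y)|^2dy\le C(\|u\|_1+\|u''\|_1)^2 . \tag{2.4}$$

Let $X_L(x)=T(x+y)$, where $y$ is random with density $\frac1{2L}(1-\frac{|y|}{2L})_+$. By (2.4), applied to $u(-x)$, the forms $Q_{X_L}$ have the required uniform bound. The density has Lipschitz constant $1/(4L^2)$, so (2.4) also shows that a fixed translation of $u$ changes $Q_{X_L}(u)$ by $O(1/L)$.

By a diagonal argument, a subsequence of these forms converges on $C_c^\infty(\mathbb R)$ to a continuous, nonnegative, translation invariant Hermitian form $Q$. By the Bochner–Schwartz theorem [7, Ch. II, §3], every such form is

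$$Q(u)=\int|\hat u|^2d\mu$$

for a positive tempered measure $\mu$. This measure is even because $X_L$ is real, and it is nonzero because $Q(\varphi)\ge1/2$. Since $\hat\varphi\ge1/2$ on $[-1,1]$, (2.3) gives

$$\mu([-\xi,\xi])\le CW(\xi),\qquad W(\xi):=\max(\xi,\xi^2).$$

In particular $\mu(\{0\})=0$, and $\sup_{\xi>0}\mu([\xi,2\xi])/W(\xi)$ is finite and positive. Choose $\xi_0$ at which the ratio is at least half of this supremum, and note that $W(\xi\xi_0)\le W(\xi)W(\xi_0)$. After replacing $X_L(x)$ by a constant multiple of $X_L(x/\xi_0)$, we have

$$\mu([1,2])=1,\qquad \mu([\xi,2\xi])\le2W(\xi)\quad(\xi>0). \tag{2.5}$$

Next replace $X_L(x)$ by a constant multiple of $X_L(\alpha x)$, where $\alpha$ is independent of $X_L$ and has density proportional to $1/\alpha$ on $[1/4,4]$. By dominated convergence, the limit form becomes

$$4\int_{1/4}^4\!\int|\hat u(\alpha t)|^2d\mu(t)\frac{d\alpha}\alpha=\int|\hat u(t)|^2\,\frac{4\mu([|t|/4,\,4|t|])}{|t|}\,dt .$$

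By (2.5), this proves the lemma for $\lambda=1$. For general $\lambda$, use $\sqrt\lambda\,X_L(\lambda x)$. □

For a parameter $0<\eta<1/4$ put

$$I=[-(1-2\eta)\pi,(1-2\eta)\pi],\qquad J=[-(1-\eta)\pi,(1-\eta)\pi].$$

An *atom of order $p$* is a real, smooth, $2\pi$-periodic function that coincides on $J$ with some $c\,\sigma^{(p)}(ax+b)$, where $a>0$. We allow $c=0$.

**Lemma 2.5.** *Let $p\ge m+2$, and let $\lambda$ be sufficiently large in terms of $\eta$ alone. There is a random atom $Y$ of order $p$ such that, for every finitely supported complex sequence $(x_j)$,*

$$\mathbb E\Big|\sum x_j\hat Y(j)\Big|^2\le C\sum(1+|j|/\lambda)^6|x_j|^2. \tag{2.6}$$

*If $(x_j)$ is supported in $[\lambda,2\lambda]$, then also*

$$\mathbb E\Big|\sum x_j\hat Y(j)\Big|^2\ge\sum|x_j|^2. \tag{2.7}$$

*Proof.* Choose smooth functions $\zeta_0,\zeta_1$ with values in $[0,1]$ as follows. The function $\zeta_0$ has compact support in $(-\pi,\pi)$ and equals $1$ for $|x|\le(1-\eta/2)\pi$. The function $\zeta_1$ is supported in $|x-\pi|\le\eta\pi$ and equals $1$ for $|x-\pi|\le\eta\pi/2$.

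Among functions supported in $[-2\pi,2\pi]$, the unit ball of $H^3$ is precompact in $H^2$. The convergence in Lemma 2.4 is therefore uniform on this ball, and some $X=X_L$ satisfies

$$\Big|Q_X(u)-\int|\hat u|^2S\,dt\Big|\le\lambda^{-7}\|u\|_{H^3}^2 \tag{2.8}$$

for all smooth $u$ with such support.

Let $\iota$ be uniform on $\{0,1\}$ and independent of $X$, and let $Y$ be the periodization of $2\zeta_\iota X$. Then $Y$ is an atom; when $\iota=1$ it vanishes on $J$. With $P(x)=\sum x_je^{-ijx}$ we have

$$\mathbb E\Big|\sum x_j\hat Y(j)\Big|^2=\frac{Q_X(\zeta_0P)+Q_X(\zeta_1P)}{2\pi^2}.$$

For large $\lambda$ and $0\le k\le3$, Leibniz' rule gives

$$\|\zeta_\iota P\|_{H^k}^2\le C\lambda^{2k}\sum(1+|j|/\lambda)^{2k}|x_j|^2.$$

Together with (2.8) and $S(t)\le C(1+t^2/\lambda^2)$, this proves (2.6).

Now let $(x_j)$ be supported in $[\lambda,2\lambda]$. By Plancherel's theorem, $\sum_\iota\int|\widehat{\zeta_\iota P}|^2\ge4\pi^2\sum|x_j|^2$. Since $\widehat{\zeta_\iota P}(t)=\sum x_j\hat\zeta_\iota(t+j)$ and $\hat\zeta_\iota$ decreases rapidly, the part of these integrals outside $[-4\lambda,-\lambda/2]$ is $o(1)\sum|x_j|^2$ as $\lambda\to\infty$. So is the error in (2.8). Hence the left side of (2.7) is at least $(2-o(1))\sum|x_j|^2$. □

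The last lemma recovers a function from its $p$-th derivative. For a large parameter $\nu$ put

$$\lambda_0=\eta\nu,\qquad d=\lceil24\lambda_0\rceil .$$

**Lemma 2.6.** *Let $r\ge0$ and $p$ be integers with $r+6\le p\le\lambda_0$, and let $\lambda_0\le\Lambda<\Lambda'\le4\nu$. Suppose that $F$ is real and $F^{(p)}=Z$ on $I$, where $Z$ is real, smooth and $2\pi$-periodic, with $|\hat Z(j)|\le\Lambda^p(1+|j|)^4$. Then $F=P+H+R$ on $I$, where $P$ is a polynomial of degree less than $d$,*

$$H(x)=\sum_{\lambda_0\le|j|<\Lambda'}(ij)^{-p}\hat Z(j)e^{ijx},$$

*and*

$$\|R\|_{C^r(I)}\le C_r\,\nu^{r+6}\big((\Lambda/\Lambda')^p+(4/\eta)^pe^{-d}\big).$$

*Proof.* Let $R_1$ be the corresponding sum over $|j|\ge\Lambda'$. For these $j$ we have $|j|^{r+6-p}\le(\Lambda')^{r+6-p}$, so $\|R_1\|_{C^r(I)}\le C_r\nu^{r+6}(\Lambda/\Lambda')^p$.

The function $F_0=F-H-R_1$ satisfies $F_0^{(p)}=\sum_{|j|<\lambda_0}\hat Z(j)e^{ijx}$ on $I$. Therefore

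$$|F_0^{(d)}|\le C\nu^5\Lambda^p\lambda_0^{d-p}\le C\nu^5(4/\eta)^p\lambda_0^d .$$

Let $P$ be the Taylor polynomial of $F_0$ at $0$ of degree less than $d$. Then $\|F_0-P\|_{C^r(I)}\le C_r\,d^r\pi^d\sup_I|F_0^{(d)}|/d!$. It remains to note that $(\pi\lambda_0)^d/d!\le(e\pi/24)^d\le e^{-d}$. □

## 3. Main results

We begin with the intermediate approximant. Put $\psi(\xi)=\frac{\pi\xi}2\cot\frac{\pi\xi}2$ for $|\xi|<1$ and $\psi(\xi)=0$ otherwise. Favard's operator $\mathcal F_M$ multiplies the coefficient of $e^{i\pi jx}$ in a $2$-periodic function by $\psi(j/M)$. Favard's theorem (see [5, Ch. 7, §4]) states that, for $2$-periodic Lipschitz $h$,

$$h-\mathcal F_Mh=\Phi_M*h',\qquad \int_{-1}^1\Phi_M=0,\qquad\int_{-1}^1|\Phi_M|=\frac1{2M}. \tag{3.1}$$

Both $\psi$ and $(1-\psi(\xi))/\xi^2$ are integrable and absolutely continuous, with derivatives of bounded variation. Their Fourier transforms are thus integrable, and

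$$\|\mathcal F_Mh\|_\infty\le C\|h\|_\infty,\qquad\|h-\mathcal F_Mh\|_\infty\le CM^{-2}\|h''\|_\infty . \tag{3.2}$$

For $f\in C[0,1]$, let $\ell_f$ be the affine function interpolating $f$ at $0$ and $1$, and let $h_f$ be the odd $2$-periodic extension of $f-\ell_f$. Define

$$T_Mf=\ell_f+\mathcal F_Mh_f .$$

The following is a routine consequence of Favard's theorem.

**Theorem 3.1.** *For $f\in C^1[0,1]$, $k=0,1$ and $t>0$,*

$$\|f^{(k)}-(T_Mf)^{(k)}\|\le\Big(C+\frac1{2Mt}\Big)\omega(f^{(k)},t),\qquad\|f-T_Mf\|\le\frac CM\,\omega\Big(f',\frac1M\Big).$$

*Proof.* Let $g$ be the even $2$-periodic extension of $f'$. Since $h_f'-g$ is constant, on $[0,1]$ we have

$$f-T_Mf=h_f-\mathcal F_Mh_f=\Phi_M*g,\qquad(f-T_Mf)'=g-\mathcal F_Mg .$$

Thus for $k=0,1$ the error $(f-T_Mf)^{(k)}$ depends linearly on $u=f^{(k)}$. By (3.1) and (3.2), its norm is at most $C\|u\|$, and at most $\|u'\|/(2M)$ when $u$ is Lipschitz.

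The mean $u_t(x)=t^{-1}\int_0^tu(\min(x+y,1))\,dy$ satisfies $\|u-u_t\|\le\omega(u,t)$ and $\|u_t'\|\le\omega(u,t)/t$. Writing $u=(u-u_t)+u_t$ gives the first estimate.

Similarly, $f-T_Mf$ depends linearly on $u=f'$, with the bounds $\|u\|/(2M)$ and $CM^{-2}\|u'\|$. The same splitting with $t=1/M$ gives the second estimate. □

Next we prescribe the complex Fourier coefficients in a narrow band, using about one real neuron for each.

**Lemma 3.2.** *For each $0<\eta<1/4$ there is $\delta\in(0,\eta)$ with the following property. Let $p\ge m+2$, let $\lambda$ be sufficiently large in terms of $\eta$, and put*

$$B=\mathbb Z\cap[\lambda,(1+\delta+\delta^2)\lambda).$$

*For every $G\in\mathbb C^B$ there are a network $N$ with at most $(1+\eta)^3\delta\lambda$ neurons and a real, smooth, $2\pi$-periodic $Z$ such that $N^{(p)}=Z$ on $I$ and*

$$\hat Z(j)=G(j)\quad(j\in B),\qquad|\hat Z(j)|\le C_\eta\,\lambda(1+|j|)^4\|G\|_2\quad(j\in\mathbb Z). \tag{3.3}$$

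*Proof.* *Selection of atoms.* Take $Y$ from Lemma 2.5, and put

$$v=(\hat Y(j))_{j\in B},\qquad U=\sum_{j\in\mathbb Z}(1+|j|/\lambda)^{-8}|\hat Y(j)|^2 .$$

Then $\mathrm{Id}\preceq\mathbb E\,vv^*\preceq C\,\mathrm{Id}$, and $\mathbb EU\le C'\lambda$ for an absolute constant $C'$. The event $\|v\|_2^2<U/(2C'\lambda)$ contributes at most $\frac12\mathrm{Id}$ to $\mathbb E\,vv^*$. Replace $Y$ by $0$ on this event, so that always $U\le2C'\lambda\|v\|_2^2$.

The mean of a random matrix is a finite convex combination of its values. We apply Lemma 2.3 to such a combination and absorb the weights into the atoms. This gives atoms $Y_1,\dots,Y_\ell$, with $\ell\le\lceil(1+\eta)|B|\rceil$, such that the matrix $V=(\hat Y_l(j))_{j\in B,\,l\le\ell}$ satisfies

$$\mathrm{Id}\preceq VV^*\preceq C\eta^{-2}\,\mathrm{Id}. \tag{3.4}$$

Each column of $V$ has norm at most $C/\eta$, and the inequality $U\le2C'\lambda\|v\|_2^2$ is unaffected by scaling. Hence

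$$|\hat Y_l(j)|\le C_\eta\sqrt\lambda\,(1+|j|)^4\qquad(j\in\mathbb Z). \tag{3.5}$$

*Phases as shifts.* Fix $\gamma=(\gamma_1,\dots,\gamma_\ell)\in[0,2\pi)^\ell$. For $z\in\mathbb C^\ell$ write $z_l=|z_l|e^{i\theta_l}$ with $\gamma_l\le\theta_l<\gamma_l+2\pi$, and put $\beta_l=(1-(\theta_l-\gamma_l)/\eta)_+$. Define

$$Z(x)=\sum_{l=1}^\ell|z_l|\Big[(1-\beta_l)\,Y_l\Big(x+\frac{\theta_l}\lambda\Big)+\beta_l\,Y_l\Big(x+\frac{\theta_l+2\pi}\lambda\Big)\Big]. \tag{3.6}$$

All shifts are less than $6\pi/\lambda\le\eta\pi$. So on $I$ the function $Z$ is the $p$-th derivative of a network. The $l$-th term requires at most one neuron, unless

$$z_l\ne0\quad\text{and}\quad\theta_l-\gamma_l<\eta, \tag{3.7}$$

in which case it requires at most two.

Let $\Delta$ be the diagonal matrix with entries $j/\lambda-1$, $j\in B$. Its norm is at most $2\delta$. Expanding the exponentials in powers of $j/\lambda-1$ gives

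$$\hat Z|_B=Vz+\mathcal R_\gamma(z),\qquad\mathcal R_\gamma(z)=\sum_{k\ge1}\Delta^kV\big(z_l\,e_{k,l}\big)_{l\le\ell},$$

where

$$e_{k,l}=\frac{i^k}{k!}\big[(1-\beta_l)\theta_l^k+\beta_l(\theta_l+2\pi)^k\big].$$

The value of $e_{k,l}$ at $\theta_l=\gamma_l$ equals its limit as $\theta_l\to\gamma_l+2\pi$. Thus it is a continuous, piecewise smooth function of $\arg z_l$, and

$$\sup|e_{k,l}|+\sup|\partial_{\theta_l}e_{k,l}|\le\frac{(k+2)(6\pi)^k}{\eta\,k!}\le\frac C\eta .$$

Hence $z_l\mapsto z_le_{k,l}$ is Lipschitz on $\mathbb C$ with constant $C/\eta$. By (3.4), $\mathcal R_\gamma$ has Lipschitz constant at most $\kappa:=C\delta\eta^{-2}$. We fix $\delta<\eta$ so that $\kappa\le\eta/8$.

The right inverse $V^+=V^*(VV^*)^{-1}$ has norm at most $1$. By the contraction principle, the equation

$$z=V^+\big(G-\mathcal R_\gamma(z)\big)$$

has a unique solution $z=z(\gamma)$, and $\|z\|_2\le2\|G\|_2$. For this solution $\hat Z|_B=G$. The second part of (3.3) follows from (3.5), (3.6) and $\sum|z_l|\le\sqrt\ell\,\|z\|_2$.

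*Counting the neurons.* Choose $\gamma_1,\dots,\gamma_\ell$ independently and uniformly. The solution $z(\gamma)$ is measurable, being the limit of the iterates.

Suppose that $\gamma$ and $\gamma'$ differ only in coordinate $l$, and put $z=z(\gamma)$, $z'=z(\gamma')$. Only the contribution of $z_l$ to $\mathcal R_\gamma(z)$ changes, so $\|\mathcal R_\gamma(z)-\mathcal R_{\gamma'}(z)\|_2\le2\kappa|z_l|$. Consequently

$$\|z'-z\|_2\le\frac{2\kappa}{1-\kappa}|z_l|\le\frac\eta2|z_l| .$$

So when $\gamma_l$ varies and the other coordinates are fixed, either $z_l$ is always zero, or its argument stays within $\eta$ of one fixed angle. In the second case (3.7) confines $\gamma_l$ to an arc of length $3\eta$. In both cases (3.7) has probability less than $\eta$.

It follows that for some $\gamma$ at most $\eta\ell$ indices satisfy (3.7). The network then has at most $(1+\eta)\ell$ neurons. Since $|B|\le(1+\delta)\delta\lambda+1$ and $\delta<\eta$, this is at most $(1+\eta)^3\delta\lambda$ for large $\lambda$. □

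We now treat the bands from the highest to the lowest.

**Theorem 3.3.** *Let $0<\varepsilon<1$ and let $r\ge0$ be an integer. There are $c=c(\varepsilon)>0$ and $n_0=n_0(\varepsilon,r,m)$ with the following property. If $n\ge n_0$ and a real $g\in C^\infty(\mathbb R)$ satisfies*

$$\|g^{(k)}\|_\infty\le\big((1-\varepsilon)2\pi n\big)^k\qquad(k=0,1,2,\dots), \tag{3.8}$$

*then there is $N\in\mathcal N_n$ with $\|g-N\|_{C^r[0,1]}\le e^{-cn}$.*

By Bernstein's inequality, (3.8) holds for every trigonometric sum that is bounded by $1$ and has frequencies at most $(1-\varepsilon)2\pi n$.

*Proof.* Choose $0<\eta<1/4$ so small that

$$\frac{1-\varepsilon}{1-2\eta}\big((1+\eta)^5+24\eta\big)<1, \tag{3.9}$$

and put $\nu=(1-\varepsilon)n/(1-2\eta)$. We map $[0,1]$ affinely onto $I$. This preserves $\mathcal N_n$, changes $C^r$ norms by at most the factor $(2\pi)^r$, and turns (3.8) into $\|g^{(k)}\|_\infty\le\nu^k$.

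Take $\lambda_0,d$ as in Lemma 2.6 and $\delta$ from Lemma 3.2. Put $\lambda_q=(1+\delta)^q\lambda_0$, and let $q^*$ be the first index with $\lambda_{q^*}\ge(1+\eta)\nu$. Then $q^*$ depends only on $\eta$, and $\lambda_{q^*}\le(1+\eta)^2\nu$.

Let $\mathcal T_q$ be the space of real trigonometric polynomials with frequencies $\lambda_0\le|j|<\lambda_q$, normed by $|H|_*=\max_j|\hat H(j)|$. Note that $\mathcal T_0=\{0\}$. We describe two operations, each depending on an integer $p$ with $\sqrt\nu\le p\le\lambda_0$. For large $n$, such $p$ satisfy $p\ge\max(m+2,r+6)$.

*First operation.* Apply Lemma 2.6 to $F=g$, with $Z$ the periodization of $\zeta_0g^{(p)}$, $\Lambda=\nu$ and $\Lambda'=\lambda_{q^*}$. This gives

$$g=P+H_1+R\quad\text{on }I,\qquad H_1\in\mathcal T_{q^*}. \tag{3.10}$$

*Second operation.* Let $q<q^*$ and $H\in\mathcal T_{q+1}$ with $|H|_*\le1$. Apply Lemma 3.2 with $\lambda=\lambda_q$ and $G(j)=(ij)^p\hat H(j)$. Since $G(j)=0$ for $j\ge\lambda_{q+1}$, we have $\|G\|_2\le\sqrt{\lambda_q}\,\lambda_{q+1}^p$. For large $n$, (3.3) therefore gives

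$$|\hat Z(j)|\le\nu^2\lambda_{q+1}^p(1+|j|)^4 .$$

Let $N$ be the network from Lemma 3.2, and apply Lemma 2.6 to $N/\nu^2$ with $\Lambda=(1+\delta)\lambda_q$ and $\Lambda'=(1+\delta+\delta^2)\lambda_q$. The trigonometric part of $N$ has the same coefficients as $H$ for all $|j|\ge\lambda_q$. Hence

$$H=N+P+H_1+R\quad\text{on }I,\qquad H_1\in\mathcal T_q. \tag{3.11}$$

In both (3.10) and (3.11), $P$ has degree less than $d$ and $|H_1|_*\le1+C\nu^6(4/\eta)^p$. Also, $\Lambda/\Lambda'$ is bounded by a number less than $1$ that depends only on $\eta$. Since $p\ge\sqrt\nu$, fixed powers of $\nu$ can be absorbed into exponentials of $p$. Thus there are $K>1$ and $c_1>0$, depending only on $\eta$, such that for large $n$ both operations satisfy

$$|H_1|_*\le e^{Kp},\qquad\|R\|_{C^r(I)}\le e^{-c_1p}+e^{Kp-d}. \tag{3.12}$$

For general $H\in\mathcal T_{q+1}$, these bounds are multiplied by $|H|_*$.

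Choose an integer $D\ge1+2K/c_1$, and set

$$p_0=\Big\lfloor\frac{\lambda_0}{(K+c_1)D^{q^*}}\Big\rfloor,\qquad p_s=D^sp_0\quad(1\le s\le q^*).$$

For large $n$ all $p_s$ lie in $[\sqrt\nu,\lambda_0]$, and

$$K(p_0+\dots+p_{s-1})\le\tfrac12c_1p_s,\qquad Kp_s-d\le-c_1p_s .$$

Perform the first operation with $p=p_0$. Then, for $s=1,\dots,q^*$, apply the second operation with $q=q^*-s$ and $p=p_s$ to the trigonometric polynomial left by the preceding step. By (3.12), the remainder created at step $s$ has $C^r(I)$ norm at most

$$e^{c_1p_s/2}\cdot2e^{-c_1p_s}\le2e^{-c_1p_0/2}.$$

The last trigonometric polynomial lies in $\mathcal T_0=\{0\}$. Thus $g$ is the sum of a network, a polynomial of degree less than $d$, and a remainder of norm at most $2(q^*+1)e^{-c_1p_0/2}$. By Lemma 2.2, $d$ further neurons replace the polynomial to any accuracy. The total number of neurons is at most

$$(1+\eta)^3\sum_{q<q^*}\delta\lambda_q+d\le(1+\eta)^3\lambda_{q^*}+d\le\big((1+\eta)^5+24\eta\big)\nu+1 .$$

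By (3.9), this is at most $n$ for large $n$. Finally, $p_0/n$ tends to a positive limit depending only on $\varepsilon$, which gives the stated error. □

Combining Theorems 3.1 and 3.3 gives the main result.

**Theorem 3.4.** *Let $\sigma$ be admissible and $0<\varepsilon<1$. There is $n_0=n_0(\varepsilon,m)$ such that, for every $n\ge n_0$ and every non-affine $f\in C^1[0,1]$, some $N\in\mathcal N_n$ satisfies, for all $t>0$,*

$$\|f-N\|\le\Big(C+\frac{1+\varepsilon}{4nt}\Big)\omega(f,t) \tag{3.13}$$

*and*

$$\|f'-N'\|\le\Big(C+\frac{1+\varepsilon}{4nt}\Big)\omega(f',t). \tag{3.14}$$

*The same network satisfies $\|f-N\|\le Cn^{-1}\omega(f',1/n)$. In particular, if $f\in C^2[0,1]$, then*

$$\|f-N\|\le\frac{1+\varepsilon}{4n}\|f'\|\qquad\text{and}\qquad\|f'-N'\|\le\frac{1+\varepsilon}{4n}\|f''\|. \tag{3.15}$$

Affine functions are excluded because (3.14) would demand zero error for them. By Lemma 2.2, two neurons approximate them to any accuracy.

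*Proof.* Put $M=\lfloor2(1-\varepsilon/4)(n-2)\rfloor$. The sum $\mathcal F_Mh_f$ is bounded by $C\|h_f\|$ and has frequencies less than $(1-\varepsilon/4)2\pi(n-2)$. Approximate it with $n-2$ neurons by Theorem 3.3, and approximate $\ell_f$ with two neurons by Lemma 2.2. Since $\|h_f\|>0$, for large $n$ we obtain $N\in\mathcal N_n$ with

$$\|T_Mf-N\|_{C^1[0,1]}\le n^{-2}\|h_f\| .$$

For both $k=0$ and $k=1$,

$$\|h_f\|\le\omega(f^{(k)},1)\le(1+1/t)\,\omega(f^{(k)},t).$$

For large $n$ we have $1/(2M)+n^{-2}\le(1+\varepsilon)/(4n)$, so (3.13) and (3.14) follow from Theorem 3.1. The additional bound for $\|f-N\|$ follows from the second estimate of that theorem, together with $M\ge n$ and $\|h_f\|\le2n\,\omega(f',1/n)$. Letting $t\to0$ gives (3.15). □

For higher smoothness, let $W^r$ be the set of $f\in C^{r-1}[0,1]$ such that $f^{(r-1)}$ has Lipschitz constant at most $1$. For $0\le k<r$ put

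$$\mathcal E_n^{r,k}(\sigma)=\sup_{f\in W^r}\ \inf_{N\in\mathcal N_n}\|f^{(k)}-N^{(k)}\|.$$

Let $K_s=\frac4\pi\sum_{j\ge0}(-1)^{j(s+1)}(2j+1)^{-s-1}$ be the Favard constants, so that $K_1=\pi/2$.

**Corollary 3.5.** *For every admissible $\sigma$ and $0\le k<r$,*

$$\limsup_{n\to\infty}\,(2\pi n)^{r-k}\,\mathcal E_n^{r,k}(\sigma)\le K_{r-k}.$$

*Proof.* Let $f\in W^r$, and let $h$ be the $2$-periodic function of mean zero whose $r$-th derivative is the odd extension of $f^{(r)}$. On $[0,1]$, $f-h$ is a polynomial of degree less than $r$.

By the Favard–Akhiezer–Krein theorem [5, Ch. 7, §4], $h^{(k)}$ is within $K_{r-k}(\pi M)^{k-r}$ of a trigonometric sum with frequencies $\pi j$, $|j|<M$. Write this sum as $c_0+g^{(k)}$, where $g$ is a sum of the same kind with mean zero. Then $\|g\|_\infty\le C_r$.

Take $M=\lfloor2(1-\varepsilon)(n-r)\rfloor$. Apply Theorem 3.3 to $g/C_r$ with $n-r$ neurons, and Lemma 2.2 to $f-h+c_0x^k/k!$ with $r$ neurons. Let $n\to\infty$ and then $\varepsilon\to0$. □

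## 4. Sharpness and numerical values

The constants above are attained by a standard sigmoid.

**Theorem 4.1.** *For $k\in\{0,1\}$, $r>k$ and $n\ge1$,*

$$\mathcal E_n^{r,k}(\arctan)\ge\frac{K_{r-k}}{(2\pi n)^{r-k}},\qquad\mathcal E_n^{r,k}(\exp)\ge\frac{K_{r-k}}{(\pi n)^{r-k}}.$$

*Consequently $\mathcal E_n^{r,k}(\arctan)\sim K_{r-k}(2\pi n)^{k-r}$. The constant $1/4$ cannot be decreased in either (3.13) or (3.14), whatever the value of $C$. Moreover, Theorem 3.4 is false without the growth condition.*

*Proof.* Let $\sigma=\arctan$ and $N\in\mathcal N_n$. The function

$$N'(x)=\sum_l\frac{c_la_l}{1+(a_lx+b_l)^2}$$

is rational, with numerator of degree at most $2n-2$. Hence each of $N$ and $N'$ changes sign at most $2n-1$ times.

Let $f$ be the $r$-th periodic antiderivative, of mean zero, of $\operatorname{sgn}\sin(2\pi nx)$. Then $f\in W^r$. After a translation, $f^{(k)}$ takes the values $\pm K_{r-k}(2\pi n)^{k-r}$ alternately at the points $j/(2n)$, $0\le j\le2n$. A smaller error would force $N^{(k)}$ to change sign $2n$ times, which is impossible.

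A sum of $n$ real exponentials changes sign at most $n-1$ times. The same argument with $\operatorname{sgn}\sin(\pi nx)$ gives the second bound.

Finally, suppose that (3.13) (for $k=0$) or (3.14) (for $k=1$) holds with a constant $\kappa$ in place of $(1+\varepsilon)/4$. Let $t\to0$, and use the density of smooth non-affine functions in $W^{k+1}$ for the $C^k$ norm. We get $\mathcal E_n^{k+1,k}(\sigma)\le\kappa/n$. Hence $\kappa\ge1/4$ for $\arctan$, and $\kappa\ge1/2$ for $\exp$. □

The inner parameters must depend on $f$. Indeed, for any $n$-dimensional space of functions there is a nonzero vector $(w_0,\dots,w_n)$ that annihilates their values at the points $j/n$. The polygonal function with $f(j/n)=\operatorname{sgn}(w_j)/(2n)$ belongs to $W^1$ and has distance at least $1/(2n)$ from that space.

For polynomials of degree less than $n$, the worst-case error on $W^r$ is asymptotic to $K_r(2n)^{-r}$, by theorems of Nikolskii and Bernstein (see [16]). The table compares the asymptotic coefficients of $n^{-r}$.

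| $r$ | Polynomial method | Corollary 3.5 (exact for $\arctan$) | Ratio |
|---|---|---|---|
| 1 | $\pi/4\approx0.7854$ | $1/4=0.25$ | $3.14$ |
| 2 | $\pi^2/32\approx0.3084$ | $1/32\approx0.0313$ | $9.87$ |
| 3 | $\pi^3/192\approx0.1615$ | $1/192\approx0.0052$ | $31.01$ |

For a prescribed worst-case error, the polynomial method therefore uses asymptotically $\pi$ times as many neurons as the method above. We do not know whether the constant $1/4$ is also exact for $\tanh$.

## References

1. F. Bartel, M. Schäfer and T. Ullrich, *Constructive subsampling of finite frames with applications in optimal function recovery*, Appl. Comput. Harmon. Anal. 65 (2023), 209–248.
2. J. Batson, D. A. Spielman and N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput. 41 (2012), 1704–1721.
3. F. Caravenna and L. Zambotti, *Hairer's reconstruction theorem without regularity structures*, EMS Surv. Math. Sci. 7 (2020), 207–251.
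4. P. Chunaev and V. Danchenko, *Approximation by amplitude and frequency operators*, J. Approx. Theory 207 (2016), 1–31.
5. R. A. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer, 1993.
6. Z. Fu and Y. Wang, *Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks*, arXiv:2608.19797 (2026).
7. I. M. Gel'fand and N. Ya. Vilenkin, *Generalized Functions, Vol. 4*, Academic Press, 1964.
8. S. Goebbels, *On sharpness of error bounds for univariate approximation by single hidden layer feedforward neural networks*, Results Math. 75 (2020); arXiv:1811.05199.
9. N. J. Guliyev and V. E. Ismailov, *A single hidden layer feedforward network with only one neuron in the hidden layer can approximate any univariate function*, Neural Comput. 28 (2016), 1289–1304.
10. N. Hahm and B. I. Hong, *Approximation order to a function in $C^1[0,1]$ and its derivative by a feedforward neural network*, J. Appl. Math. & Informatics 27 (2009), 139–147.
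11. J. Li, T. Mao and J. Xu, *Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations*, arXiv:2608.18520 (2026).
12. H. N. Mhaskar, *Neural networks for optimal approximation of smooth and analytic functions*, Neural Comput. 8 (1996), 164–177.
13. S. Nitzan, A. Olevskii and A. Ulanovskii, *A few remarks on sampling of signals with small spectrum*, Proc. Steklov Inst. Math. 280 (2013), 240–247.
14. A. Pinkus, *Approximation theory of the MLP model in neural networks*, Acta Numerica 8 (1999), 143–195.
15. P. Poláčik, P. Quittner and P. Souplet, *Singularity and decay estimates in superlinear problems via Liouville-type theorems, I*, Duke Math. J. 139 (2007), 555–579.
16. A. F. Timan, *Theory of Approximation of Functions of a Real Variable*, Pergamon Press, 1963.
17. T. Xie and F. Cao, *The errors in simultaneous approximation by feed-forward neural networks*, Neurocomputing 73 (2010), 903–907.
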